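# Normal, Cauchy and Lévy limits for the $L_2$ deviations of Fourier and Jacobi series density estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f_n$ be the estimate of a density $f$ obtained from $n$ independent observations by expanding $fw$, where $w$ is a weight function, up to degree $m$. The expansion is in the trigonometric system or in a Jacobi system with $\alpha,\beta\ge-\frac12$. For the trigonometric and Legendre systems, Viollaz (1980) proved that the weighted quadratic deviation $T_n$ of $f_n$ is asymptotically normal when $m$ is of order $n^\delta$, $0<\delta<\frac14$. We assume only that $fw$ is square integrable and that his limiting variance is finite and positive. For the Dirichlet, Fejér and Jacobi estimators we find the asymptotic distribution of $T_n$ at every rate of growth of $m\to\infty$.

For all weights except essentially one, $T_n$ always behaves as a sample mean plus an independent normal variable. For the exceptional weight this description fails unless $m=o(n^2)$. With that weight and $m/n^2\to\infty$, the Dirichlet and Jacobi estimators have a Cauchy limit. The Fejér estimator has instead a Lévy limit if $f\in L_3$ and $m=o(n^{5/2})$. It is again asymptotically normal if $f\in L_3$, $f$ is not constant on $\{f>0\}$, and $m/n^{5/2}\to\infty$. The proofs rest on showing that the degenerate part of $T_n$ is asymptotically independent of every linear statistic.

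*AMS subject classifications.* Primary 62G07; secondary 62E20, 60F05.

*Key words and phrases.* Integrated squared error, orthonormal expansions, degenerate $U$-statistics, Cauchy law, goodness-of-fit.

## 1. Introduction

Let $X,X',X_1,X_2,\dots$ be independent random variables with common density $f$ on $\mathbb R$. Let $(\phi_\nu)$ be an orthonormal basis of $L_2(J)$, where $J$ is a bounded interval. A weight function is any Borel function $w\ge0$ vanishing outside $J$. Put $g=fw$ and $d_\nu=\int g\phi_\nu$. Given real multipliers $a_\nu=a_\nu(m)$, we estimate $g$ by

$$g_n=\sum_\nu a_\nu\hat d_\nu\phi_\nu,\qquad \hat d_\nu=\frac1n\sum_{j=1}^n\phi_\nu(X_j)w(X_j),\tag{1.1}$$

and we estimate $f$ by $f_n=g_n/w$ where $w>0$. The first sum runs over the $N$ basis functions of degree at most $m$, and always $m=m(n)\to\infty$. Our subject is the pair of statistics

$$T_n=\frac nN\int_J(g_n-Eg_n)^2dx,\qquad T_n^*=\frac nN\int_J(g_n-g)^2dx.\tag{1.2}$$

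For the trigonometric system, $J=[-\pi,\pi)$ and $N=2m+1$, and we set $\rho=1/(2\pi)$. For the Legendre and Jacobi systems, $J=(-1,1)$ and $N=m+1$, and we set $\rho(x)=\pi^{-1}(1-x^2)^{-1/2}$. Write $a_m^{(k)}=N^{-1}\sum a_\nu^k$ and $a^{(k)}=\lim a_m^{(k)}$, and define

$$M_n=\frac{a_m^{(2)}}n\sum_{j=1}^n(\rho w^2)(X_j),\qquad \mu_n=EM_n,\qquad \sigma^2=2a^{(4)}\int_Jf^2w^4\rho\,dx.\tag{1.3}$$

Our standing assumption on $f$ and $w$ is

$$\int_Jf^2w^2dx<\infty,\qquad 0<\int_Jf^2w^4\rho\,dx<\infty.\tag{1.4}$$

The first condition says that $T_n^*$ is finite. The second says that $\sigma^2$ is finite and positive, when $a^{(4)}>0$.

**Definition 1.1.** The weight $w$ is *balanced* if $(\rho w^2)(X)$ is almost surely constant.

By (1.4) the constant is positive, so $X\in J$ almost surely. After rescaling $w$ and changing it where $f=0$, a balanced weight is $w=1$ in the trigonometric case and $w=(1-x^2)^{1/4}$ in the Jacobi case.

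Following the work of Bickel and Rosenblatt (1973) on kernel estimates, Viollaz (1980) proved for the trigonometric and Legendre systems that

$$N^{1/2}(T_n-\mu_n)\to\mathcal N(0,\sigma^2)\quad\text{in law}.\tag{1.5}$$

He assumed that $m$ is of order $n^\delta$ with $0<\delta<\frac14$, that $f$ has bounded variation and that $w$ is smooth. In the Legendre case $w$ also had to vanish at the end points at a prescribed rate.

Later work avoids his strong approximation. Ghorai (1980) treated series estimates by martingale methods. General sufficient conditions for the normality of such quadratic forms were given by Hall (1984), de Jong (1987) and Peng and Schick (2018). For large $m$, the closest result known to us is that of Robins, Li, Tchetgen Tchetgen and van der Vaart (2016, Theorem 2.1 and Proposition 4.2). They prove asymptotic normality of the $U$-statistic with Dirichlet kernel, that is, with the diagonal terms deleted, for bounded densities and $n\ll m\ll n^2$. Döbler, Kasprzak and Peccati (2022) give functional versions. Thus normality for bounded $f$ and $w$ in the trigonometric case with $m=o(n^2)$ belongs to the existing theory, and we do not claim it as new.

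Nonnormal limits are known for related statistics. Silverman and Brown (1978) proved Poisson limits for short interpoint distances. Jammalamadaka and Janson (1986) obtained infinitely divisible limits for triangular schemes of $U$-statistics, and our limits for $m$ of exact order $n^2$ are of their type. Dabrowski, Dehling, Mikosch and Sharipov (2002) obtained stable limits for fixed heavy-tailed kernels. Pearson's statistic has a Poisson limit when the number of cells is of order $n^2$, and its standardized version degenerates beyond that order (Rempała and Wesołowski (2016)).

We place no restriction on the growth of $m$. Under (1.4), and under conditions on the multipliers given below, the main results are these.

1. If $w$ is not balanced, then for every $m\to\infty$ the law of $T_n$ is uniformly approximated by that of $M_n$ plus an independent $\mathcal N(0,\sigma^2/N)$ variable. The variance of $M_n$ may be infinite. Together with the balanced case, this gives a necessary and sufficient condition for (1.5). It also covers the unweighted Legendre estimator, for which stable limits can occur even with $m=o(n)$.

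2. For the unweighted Dirichlet estimator of any square integrable density on $[-\pi,\pi)$, and any $m$ with $m/n^2\to\infty$,
$$\int(f_n-f)^2dx-\frac{2m+1}{2\pi n}\to\Big(\frac2\pi\,\xi-1\Big)\int f^2dx\quad\text{in law},\tag{1.6}$$
where $\xi$ is standard Cauchy. The same law appears for every Jacobi system with $\alpha,\beta\ge-\frac12$ and balanced weight.

3. For the unweighted Fejér estimator with $m/n^2\to\infty$, a Lévy variable competes with a linear term. For $f\in L_3$ not constant on $\{f>0\}$, there is a second transition at $m\asymp n^{5/2}$, beyond which normality returns.

To our knowledge these results are new. The estimator is not consistent when $m$ is of order $n$ or larger, but $T_n$ remains a statistic for testing fit.

Section 2 contains the probabilistic approximations. Section 3 treats trigonometric estimators with general multipliers, and Section 4 finds the nonnormal limits for the Dirichlet and Fejér estimators. Section 5 is devoted to the Legendre and Jacobi systems, Section 6 to $T_n^*$, and Section 7 to tests. The Appendix proves the required estimates for Jacobi kernels.

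## 2. Approximations

Let $P$ be the law of $X$, and let $\Delta(A,B)=\sup_x|\Pr(A\le x)-\Pr(B\le x)|$. The letters $Z,Z'$ denote independent standard normal variables, independent of the sample. We write $\|\cdot\|$ for the norm of $L_2(J)$ and for the corresponding operator norm, and we identify a kernel with its integral operator. Convergence of random variables is in law unless stated otherwise. A *linear statistic* is a sum $\sum_{j\le n}\ell_n(X_j)$, where $\ell_n$ is an arbitrary real Borel function.

Put $\Lambda(u)=e^{iu}-1-iu$. For real $u,v$,

$$\operatorname{Re}\Lambda(u)\le0,\qquad|\Lambda(u)|\le u^2/2,\qquad|\Lambda(u)-\Lambda(v)|\le|u-v|(|u|+|v|).\tag{2.1}$$

For a real symmetric kernel $G$, write $EG$ for $EG(X,X')$ and let

$$\bar G(x,y)=G(x,y)-EG(x,X)-EG(X,y)+EG,\qquad S_n(G)=\sum_{1\le k<j\le n}\bar G(X_k,X_j).$$

The summands are orthogonal, so

$$ES_n(G)^2\le\tfrac12n^2EG^2.\tag{2.2}$$

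For a symmetric kernel $k$ on $J^2$, the Schwarz inequality gives

$$\iint k^2(x,y)|u(x)v(y)|\,dx\,dy\le\|u\|\,\|v\|\sup_x\int k^2(x,y)\,dy.\tag{2.3}$$

The first lemma says that a degenerate $U$-statistic with small operator norm behaves as if its summands were independent of each other and of any linear statistic. As in the martingale proofs cited above, we add one observation at a time.

**Lemma 2.1.** *Let $H$ be real and symmetric, with $EH(x,X)=0$ and $EH^2(x,X)\le A/n^2$ for all $x$, where $A\ge1$. Let $\delta$ be the norm of $H$ as an operator on $L_2(P)$. Then for every real Borel function $\ell$,*

$$\Big|Ee^{iS_n(H)+i\sum\ell(X_j)}-\exp\Big\{\binom n2E\Lambda(H)\Big\}\big(Ee^{i\ell(X)}\big)^n\Big|\le C_A(n\delta+n^{-1/2}),$$

*where $C_A$ depends only on $A$.*

**Proof.** Adding a constant to $\ell$, we may assume that $Ee^{i\ell(X)}=1-\theta$ with $0\le\theta\le1$. Then $E|e^{i\ell(X)}-1|^2=2\theta$. For $0\le k\le n$ put

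$$z_k(x)=\exp\Big\{i\ell(x)+i\sum_{r\le k}H(X_r,x)\Big\}-1.$$

We have $E\int|z_k|^2dP\le\eta^2$, where $\eta^2=4\theta+2A/n$. With $H_k=H(X_k,\cdot)$,

$$z_k-z_{k-1}=(1+z_{k-1})(iH_k+\Lambda(H_k)).$$

Since $\int H_k\,dP=0$, it follows that

$$\int(1+z_j)\,dP=1-\theta+\sum_{k\le j}\Big\{\int\Lambda(H_k)\,dP+i\int z_{k-1}H_k\,dP+\int z_{k-1}\Lambda(H_k)\,dP\Big\}.$$

Consider the three terms in braces as $k$ varies.

- The first terms are independent, are bounded by $A/n^2$, and have mean $c=E\Lambda(H)$.
- The second terms are martingale differences with second moments at most $\delta^2\eta^2$.
- The third terms have mean modulus at most $A\eta/n^2$, as one sees by integrating over $X_k$ first.

Hence $\int(1+z_j)dP=1-\theta+jc+r_j$, where

$$E|r_j|\le An^{-3/2}+n^{1/2}\delta\eta+A\eta/n.$$

Because $\operatorname{Re}c\le0$ and $|jc|\le A/n$,

$$|1-\theta+jc-(1-\theta)e^{jc}|\le A^2/n^2+A\theta/n.$$

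Let $F_j=E\exp\{iS_j(H)+i\sum_{k\le j}\ell(X_k)\}$. Condition on $X_1,\dots,X_j$, and use $\theta\le\eta$ and $n^{-1/2}\le\eta$. This gives

$$|F_{j+1}-(1-\theta)e^{jc}F_j|\le C_A\,\eta\,(n^{1/2}\delta+n^{-1}).$$

On iterating from $F_0=1$, this error is multiplied by at most $\sum_{j<n}(1-\theta)^j\le\min(n,1/\theta)$. Finally, $\eta\min(n,1/\theta)\le C_An^{1/2}$. □

**Lemma 2.2.** *Suppose that $h=fw^2\in L_2(J)$. Let $k_n$ be bounded real symmetric kernels on $J^2$ with*

$$\sup_x\int k_n^2(x,y)\,dy=O(n^{-2}),\qquad\|k_n\|=o(n^{-1}).\tag{2.4}$$

*Put $G_n(x,y)=k_n(x,y)w(x)w(y)$. Then $ES_n(G_n)^2=O(1)$, and for every sequence $B_n$ of linear statistics*

$$Ee^{iS_n(G_n)+iB_n}-\exp\{\tfrac12n^2E\Lambda(G_n)\}\,Ee^{iB_n}\to0.\tag{2.5}$$

**Proof.** By (2.3), $n^2EG_n^2=O(1)$. The first assertion follows from (2.2).

Suppose first that $w\le R$ and $h\le R$. Then $EG_n^2(x,X)=O(n^{-2})$ uniformly in $x$, and the same holds for $\bar G_n$. Since $\|uwf\|^2\le R\int u^2dP$, the norm of $G_n$ on $L_2(P)$ is at most $R\|k_n\|$. The same bound holds for $\bar G_n$, which is the compression of $G_n$ to the functions of mean zero. Applying $G_n$ to the constant function, we get

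$$E(G_n-\bar G_n)^2\le2\int\{EG_n(x,X)\}^2dP(x)\le2R^2\|k_n\|^2=o(n^{-2}).$$

By (2.1), $n^2E|\Lambda(G_n)-\Lambda(\bar G_n)|\to0$. Thus (2.5) follows from Lemma 2.1 with $H=\bar G_n$.

In general, set $w$ equal to zero on $D=\{w>R\text{ or }h>R\}$, and call the resulting kernel $G_n^R$. By (2.3),

$$n^2E(G_n-G_n^R)^2\le C\|h1_D\|.$$

By (2.1) and (2.2), each of the two terms in (2.5) changes by at most $C\|h1_D\|^{1/2}$, uniformly in $n$. Let $R\to\infty$. □

**Lemma 2.3.** *Let $A_n,B_n$ be statistics, and let $W$ be independent of the sample and have a bounded density. Suppose that for all real $t$*

$$Ee^{it(A_n+B_n)}-Ee^{itW}Ee^{itB_n}\to0,\qquad E\min(1,|tA_n|)+E\min(1,|tW|)\le C|t|^{1/2}.$$

*Then $\Delta(A_n+B_n+\varepsilon_n,\,W+B_n)\to0$ whenever $\varepsilon_n=o_p(1)$.*

**Proof.** The densities of $W+B_n$ are bounded uniformly in $n$. Let $\chi_n(t)$ be the difference of characteristic functions in the hypothesis. Esseen's smoothing inequality (Petrov (1975), Chapter V) gives, for every $T>0$,

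$$\Delta(A_n+B_n,W+B_n)\le C\int_{-T}^T|\chi_n(t)/t|\,dt+C/T.$$

Comparing both characteristic functions with $Ee^{itB_n}$ shows that $|\chi_n(t)|\le C|t|^{1/2}$. So the integral tends to zero by dominated convergence, and we may then let $T\to\infty$. The bound on the densities also allows the addition of $\varepsilon_n$. □

The second hypothesis of Lemma 2.3 holds whenever $E|A_n|+E|W|$ is bounded.

## 3. The trigonometric case

Let $\phi_0=(2\pi)^{-1/2}$, and for $\nu\ge1$ let $\phi_\nu=\pi^{-1/2}\cos\nu x$ and $\phi_{-\nu}=\pi^{-1/2}\sin\nu x$. Put $a_\nu=0$ for $|\nu|>m$. We assume that the limits $a^{(2)}$ and $a^{(4)}$ exist and that

$$a_\nu=a_{-\nu},\qquad\sup_{m,\nu}|a_\nu|<\infty,\qquad\sum_\nu(a_{\nu+1}-a_\nu)^2=o(m),\qquad a^{(4)}>0.\tag{3.1}$$

These conditions follow from those of Theorem 3.1 of Viollaz (1980) whenever the variance there is positive. They imply that $a^{(2)}>0$.

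**Theorem 3.1.** *Assume (1.4) and (3.1), and let $m\to\infty$. Then*

$$\Delta\big(T_n,\ M_n+\sigma N^{-1/2}Z\big)\to0\tag{3.2}$$

*if and only if $w$ is not balanced or $m=o(n^2)$.*

We regard $J$ as a circle, with $|x-y|$ the distance on it. Put

$$K(x,y)=\sum_\nu a_\nu^2\phi_\nu(x)\phi_\nu(y).$$

The proof uses only the following properties.

- **(K1)** $|a_\nu|\le C$ and $\sum\phi_\nu^2(x)\le CN$. Consequently $\|K\|\le C$, $|K|\le CN$ and $\int K^2(x,y)\,dy\le CN$.
- **(K2)** $|K(x,x)-a_m^{(2)}N\rho|\le C\min(N,1/|\sin x|)$.
- **(K3)** $N^{-1}\int K^2(x,y)\,dy\to a^{(4)}\rho$ for each $x$, and $\iint|x-y|^2K^2\,dx\,dy=o(N)$.
- **(K4)** For some $c_0>0$, $\liminf N^{-1}K(x,x+u/m)>c_0$ for each $x$ and each $0<u\le1$.

In the present case $K(x,y)=\rho\sum a_\nu^2\cos\nu(x-y)$. So (K1) and (K4) are clear, and the left side of (K2) is zero. Property (K3) follows from Parseval's relation applied to $K$ and to $(1-e^{i(x-y)})K$.

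We word the proofs in this section and the next so that they also apply to $J=(0,\pi)$ with $\rho=1/\pi$. In that case $|x-y|$ is the ordinary distance, and functions on $J$ are extended by zero.

**Proof.** Let $h=fw^2$, $G(x,y)=K(x,y)w(x)w(y)$ and $U_n=2S_n(G)$.

*Step 1: the diagonal.* By Parseval's relation, $nNT_n=U_n+\sum_j\bar G(X_j,X_j)$. Here

$$\bar G(x,x)=K(x,x)w^2(x)-2w(x)Kg(x)+\langle g,Kg\rangle.$$

For $u\in L_2(J)$ we have

$$E|w(X)u(X)|\le\|g\|\,\|u\|.\tag{3.3}$$

Therefore

$$nNT_n=U_n+\sum_jK(X_j,X_j)w^2(X_j)+O_p(n).\tag{3.4}$$

The functions $R^{-1/2}\min(R,1/|\sin x|)$ are bounded in $L_2(J)$ and tend to zero almost everywhere as $R\to\infty$. Hence they tend to zero weakly, so

$$\int h(x)\min(R,1/|\sin x|)\,dx=o(R^{1/2}).\tag{3.5}$$

From (K2), (3.4) and (3.5) we obtain

$$N^{1/2}(T_n-M_n)=S_n(G_n)+o_p(1),\qquad G_n=\frac{2G}{nN^{1/2}}.\tag{3.6}$$

By (K1), Lemma 2.2 applies to $tG_n$ for every real $t$, whatever the growth of $m$. In particular (3.6) is $O_p(1)$.

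*Step 2: the variance.* For a Lipschitz function $u$ on $J$, write

$$2u(x)u(y)=u^2(x)+u^2(y)-(u(x)-u(y))^2.$$

Then (K1) and (K3) give $N^{-1}\iint K^2u(x)u(y)\,dx\,dy\to a^{(4)}\rho\|u\|^2$. By (2.3) and density this extends to every $u\in L_2(J)$. Taking $u=h$, we get

$$\tfrac12n^2EG_n^2\to\sigma^2.\tag{3.7}$$

*Step 3: the case $m=o(n^2)$.* If $|G_n(x,y)|>\varepsilon$, then $w^2(x)$ or $w^2(y)$ exceeds $R_n=\varepsilon n/(CN^{1/2})$, and $R_n\to\infty$. By (2.3),

$$n^2EG_n^21\{|G_n|>\varepsilon\}\le C\|h1\{w^2>R_n\}\|\to0.$$

With (3.7) and Taylor's formula, this gives $\frac12n^2E\Lambda(tG_n)\to-\sigma^2t^2/2$. Let $L_n$ be any linear statistics. Lemmas 2.2 and 2.3, with $W=\sigma Z$ and $B_n=N^{1/2}(M_n+L_n)$, yield

$$\Delta\big(T_n+L_n,\ M_n+L_n+\sigma N^{-1/2}Z\big)\to0.\tag{3.8}$$

The choice $L_n=0$ is (3.2).

*Step 4: $w$ not balanced.* By Step 3 and passage to subsequences, we may assume that $m\ge cn^2$ for some $c>0$. Both variables in (3.2) are then $M_n+O_p(1/n)$.

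Sums of independent copies of a nondegenerate variable have concentration functions tending to zero (Petrov (1975), Chapter III). Thus, for every fixed $R$,

$$\sup_x\Pr(|M_n-x|\le R/n)\to0.\tag{3.9}$$

So both variables in (3.2) are at distance $\Delta=o(1)$ from $M_n$.

*Step 5: necessity.* Let $w$ be balanced. We may take $w=1$ on $J$. Put $q=\|f\|^2$. By the Schwarz inequality and the continuity of translation in $L_2$,

$$\int f(x)f(x+s)\,dx\le q,\qquad f(\cdot)f(\cdot+s)\to f^2\ \text{ in }L_1\text{ as }s\to0.\tag{3.10}$$

Now $M_n$ is constant, so (3.2) means that $S_n(G_n)\to\mathcal N(0,\sigma^2)$. Taking moduli in (2.5) with $B_n=0$ gives $n^2E(1-\cos G_n)\to\sigma^2$. By (3.7),

$$n^2E(\tfrac12G_n^2-1+\cos G_n)\to0.$$

The integrand is nonnegative. Suppose that $m\ge cn^2$ along a subsequence. On the set $\{K>c_0N\}$ the kernel $G_n$ is then bounded away from zero, so the integrand is at least $c_1G_n^2\ge c_2m/n^2$. Hence $m\Pr(K(X,X')>c_0N)\to0$. But this quantity is at least

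$$\int_0^1\!\!\int1\{K(x,x+u/m)>c_0N\}\,f(x)f(x+u/m)\,dx\,du,$$

which tends to $q>0$ by (K4) and (3.10). This is a contradiction. □

Let $\tau^2=\operatorname{Var}\{a^{(2)}(\rho w^2)(X)\}$, which may be infinite.

**Corollary 3.1.** *Assume (1.4) and (3.1), and let $m\to\infty$.*

*(a) The limit (1.5) holds if and only if $m=o(n^2)$ and $N^{1/2}(M_n-\mu_n)\to0$ in probability.*

*(b) If $0<\tau<\infty$, then with no restriction on $m$,*

$$\frac{T_n-\mu_n}{(\sigma^2/N+\tau^2/n)^{1/2}}\to\mathcal N(0,1),$$

*and (1.5) holds if and only if $m=o(n)$.*

**Proof.** For balanced $w$, part (a) restates the theorem. Otherwise (3.2) holds. Taking characteristic functions shows that (1.5) is then equivalent to $N^{1/2}(M_n-\mu_n)\to0$ in probability. By (3.9), this forces $m=o(n^2)$. Part (b) follows from (3.2) and the central limit theorem for $M_n$. □

## 4. The Dirichlet and Fejér estimators

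The Dirichlet estimator has $a_\nu=1$, and the Fejér estimator has $a_\nu=1-|\nu|/(m+1)$, for $|\nu|\le m$. Both satisfy (3.1), so only the balanced case with large $m$ remains.

In this section $w=1$ on $J$, $X\in J$ almost surely, and $q=\|f\|^2<\infty$. Put

$$I_n=\frac Nn(T_n-\mu_n)=\|g_n-Eg_n\|^2-\frac{N\mu_n}n.$$

We claim that

$$I_n=U_n/n^2+o_p(1).\tag{4.1}$$

On the circle this is immediate from (3.4). It also follows from (K2) and (3.4) in general. Indeed, by (3.5),

$$\Pr\big(\min_j|\sin X_j|<n^{-2}\big)\le n^{-1}\int f\min(n^2,1/|\sin x|)\,dx\to0,$$

and $\sum_j\min(n^2,1/|\sin X_j|)$ has expectation $o(n^2)$.

**Theorem 4.1.** *Consider the Dirichlet estimator with $w=1$, for a square integrable density $f$ concentrated on $J$.*

*(a) If $m/n^2\to\lambda\in(0,\infty)$, then $I_n$ converges to the infinitely divisible law with characteristic function*

$$\exp\Big\{\frac q{2\lambda}\int_{-\infty}^\infty\Lambda\Big(\frac{2\lambda t}\pi\kappa(u)\Big)du\Big\},\tag{4.2}$$

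*where $\kappa(u)=(\sin u)/u$.*

*(b) If $m/n^2\to\infty$, then $I_n\to q(2\xi/\pi-1)$, where $\xi$ is standard Cauchy.*

Here $K$ is an orthogonal projection. We use two further properties.

- **(K5)** $|K(x,y)|\le C/|x-y|$. Also $\pi s_mK(x,x+s_m)-\sin(ms_m)\to0$ for each $x$ and every sequence $s_m\to0$.
- **(K6)** Let $e_k(x)=e^{ikx}$. For $u$ in a dense subset of $L_2(J)$ and all integers $k$, $\|K(e_ku)-e_ku\|\le C_u(1+k^2)/m^2$.

Property (K5) follows from $K(x,x+s)=\sin((m+\frac12)s)/(2\pi\sin(s/2))$. Property (K6) holds for smooth periodic $u$, because $\|Kv-v\|\le m^{-2}\|v''\|$ for smooth periodic $v$.

**Proof.** (a) The kernels $k_n=2tK/n^2$ satisfy (2.4). By (K1) and (K5), $k_n(x,x+u/m)$ is bounded by $C\min(1,1/|u|)$, and for $u\neq0$ it tends to $2\lambda t\kappa(u)/\pi$. We have

$$\tfrac12n^2E\Lambda(k_n)=\frac{n^2}{2m}\int_{|u|<\pi m}\int\Lambda\big(k_n(x,x+u/m)\big)f(x)f(x+u/m)\,dx\,du.$$

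By (3.10), the inner integral tends to $q\Lambda(2\lambda t\kappa(u)/\pi)$, and it is bounded by $C\min(1,u^{-2})$. Apply dominated convergence, Lemma 2.2 and (4.1).

(b) The variance of $U_n/n^2$ now tends to infinity, so the closest pairs must be treated separately. We use a positive definite cutoff, which does not increase operator norms. Fix $\varepsilon\in(0,1)$, put $\delta=\varepsilon/n^2$, and let

$$K'(x,y)=K(x,y)(1-|x-y|/\delta)_+,\qquad K''=K-K'.$$

*The near part.* For $|s|\le\pi$,

$$(1-|s|/\delta)_+=\sum_kc_ke^{iks},\qquad c_0=\frac\delta{2\pi},\qquad c_k=\frac{1-\cos k\delta}{\pi\delta k^2}\quad(k\ne0).$$

The $c_k$ are nonnegative and sum to one. Since $K'u=\sum c_ke_kK(e_{-k}u)$, we have $\|K'\|\le1$. For $u$ as in (K6),

$$\|K'u-u\|\le C_u\sum_kc_k\min\Big(1,\frac{1+k^2}{m^2}\Big)\le C_u'\Big(\frac1{m^2}+\frac1{m\delta}\Big)\to0.$$

By density, $K'f\to f$ in $L_2(J)$.

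Let $\Omega_n$ be the event that no two observations lie within $\delta$ of each other. By (3.10),

$$\Pr(\Omega_n^c)\le\binom n22\delta q\le q\varepsilon.\tag{4.3}$$

On $\Omega_n$ every $K'(X_k,X_j)$ with $k\ne j$ vanishes, and so

$$\frac2{n^2}S_n(K')=\frac{n-1}n\Big\{\langle f,K'f\rangle-\frac2n\sum_jK'f(X_j)\Big\}.$$

By (3.3) and the law of large numbers, the right side tends to $-q$ in probability.

*The far part.* Let $k_n=2tK''/n^2$ and $b(u)=2t/\{\pi\max(|u|,\varepsilon)\}$. By (K5),

$$|k_n(x,x+u/n^2)|\le C|b(u)|,\qquad k_n(x,x+u/n^2)-b(u)\sin(m|u|/n^2)\to0,$$

the limit holding for fixed $x$ and $u$. Also $\|k_n\|\le4|t|/n^2$. Hence (2.4) holds. Substituting $y=x+u/n^2$ and arguing as in (a), we find

$$\tfrac12n^2E\Lambda(k_n)=q\int_0^\infty\Lambda\big(b(u)\sin(mu/n^2)\big)du+o(1).$$

The function $\Lambda(b(u)\sin\theta)$ is continuous, periodic in $\theta$, and bounded by the integrable function $b^2(u)$. As $m/n^2\to\infty$, we may therefore average over the phase. The limit is $-\psi_\varepsilon(t)$, where

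$$\psi_\varepsilon(t)=\frac q{2\pi}\int_0^{2\pi}\!\!\int_0^\infty\{1-\cos(b(u)\sin\theta)\}\,du\,d\theta.$$

Lemma 2.2, (4.1) and (4.3) now give

$$\limsup_n\big|Ee^{itI_n}-e^{-iqt-\psi_\varepsilon(t)}\big|\le2q\varepsilon.$$

The integrand of $\psi_\varepsilon$ is at most $\min(2,t^2/u^2)$, and $\int_0^\infty(1-\cos(c/u))\,du=\pi|c|/2$. Thus, as $\varepsilon\to0$,

$$\psi_\varepsilon(t)\to\frac q{2\pi}\int_0^{2\pi}|t\sin\theta|\,d\theta=\frac{2q|t|}\pi.\qquad\square$$

For the Fejér estimator $K$ is nonnegative, and the behaviour is different.

**Theorem 4.2.** *Consider the Fejér estimator with $w=1$, for a square integrable density $f$ concentrated on $[-\pi,\pi)$.*

*(a) If $m/n^2\to\lambda\in(0,\infty)$, then $I_n$ converges to the law (4.2) with $\kappa(u)=2(u-\sin u)/u^3$.*

*(b) Let $B_n=\langle f,Kf\rangle-2n^{-1}\sum_jKf(X_j)$. If $m/n^2\to\infty$, then*

$$\Delta\Big(I_n,\ \frac{2q^2n^2}{mZ^2}+B_n\Big)\to0.$$

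*(c) Suppose that $m/n^2\to\infty$ and $f\in L_3$. Put $\varsigma^2=\int f^3-q^2$ and $R_n=I_n+\langle f,Kf\rangle$. Then*

$$\frac m{n^2}R_n\to\frac{2q^2}{Z^2}\qquad\text{if }m=o(n^{5/2}),$$

$$n^{1/2}R_n\to\frac{2q^2}{cZ^2}+2\varsigma Z'\qquad\text{if }m/n^{5/2}\to c\in(0,\infty].$$

The law of $Z^{-2}$ is the Lévy law, which is stable of index $\frac12$. When $c=\infty$ the limit is normal, and it is nondegenerate unless $f$ is constant almost everywhere on $\{f>0\}$.

**Proof.** Write $K(s)$ for $K(x,x+s)$. Multiplication by $2-2\cos s$ takes second differences of the coefficients $a_\nu^2$. Summing the resulting series gives

$$K(s)=\frac1{2\pi(m+1)\sin^2(s/2)}\Big\{1-\frac{\sin((m+1)s)}{2(m+1)\tan(s/2)}\Big\}.\tag{4.4}$$

In particular $0\le K(s)\le C\min(m,1/(ms^2))$ for $|s|\le\pi$, and $K(u/m)/m\to\kappa(u)/\pi$. Part (a) follows as in Theorem 4.1.

(b) Let $k_n=2mK/n^4$ and $A_n=\sum_{k<j}k_n(X_k-X_j)$. Since $N\mu_n=K(0)$, expanding the square gives the exact identity

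$$I_n=(n^2/m)A_n+B_n.$$

By (4.4), $0\le k_n(u/n^2)\le C/u^2$ for $|u|\le\pi n^2$, and $k_n(u/n^2)\to4/(\pi u^2)$ for $u\ne0$.

Put $k_n^\varepsilon(s)=k_n(s)1\{|s|>\varepsilon/n^2\}$. This kernel satisfies (2.4), because its operator norm is at most its integral, which is $O(n^{-2})$. By dominated convergence and continuity of translation,

$$n^2k_n^\varepsilon*f\to\gamma f\quad\text{in }L_2,\qquad\gamma=\int_{|u|>\varepsilon}\frac{4\,du}{\pi u^2}.$$

On the event $\Omega_n$ of (4.3) we therefore have

$$A_n=S_n(k_n^\varepsilon)+(n-1)\sum_j(k_n^\varepsilon*f)(X_j)-\binom n2Ek_n^\varepsilon=S_n(k_n^\varepsilon)+\tfrac12q\gamma+o_p(1).$$

By (3.10),

$$\tfrac12n^2E\Lambda(tk_n^\varepsilon)+\tfrac12itq\gamma\to q\int_\varepsilon^\infty\big(e^{4it/(\pi u^2)}-1\big)du.$$

Apply Lemma 2.2 and (4.3), and let $\varepsilon\to0$. For any linear statistics $B_n'$ we obtain

$$Ee^{it(A_n+B_n')}-Ee^{itW}Ee^{itB_n'}\to0,$$

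where $W$ is the positive infinitely divisible variable with

$$Ee^{-sW}=\exp\Big\{-q\int_0^\infty\big(1-e^{-4s/(\pi u^2)}\big)du\Big\}=e^{-2q\sqrt s}.$$

Thus $W$ has the law of $2q^2/Z^2$. It has a bounded density, and $E\min(1,|tW|)\le C|t|^{1/2}$. By subadditivity and (3.10),

$$E\min(1,|tA_n|)\le\frac q2\int\min(1,C|t|/u^2)\,du\le C|t|^{1/2}.$$

Lemma 2.3 with $B_n'=mB_n/n^2$ proves (b).

(c) By (4.4) and $a_0=1$, the kernels $K$ form a positive approximate identity. So $Kf\to f$ in $L_3$, and Hölder's inequality gives $E\{Kf(X)-f(X)\}^2\to0$. Hence $n^{1/2}(B_n-EB_n)\to\mathcal N(0,4\varsigma^2)$. Since $EB_n=-\langle f,Kf\rangle$, both assertions follow from (b). □

## 5. The Legendre and Jacobi cases

Fix $\alpha,\beta\ge-\frac12$. Let $p_\nu$ be the orthonormal polynomials for $\omega(x)=(1-x)^\alpha(1+x)^\beta$ on $(-1,1)$. The Jacobi estimator is (1.1) with $\phi_\nu=p_\nu\omega^{1/2}$ and $a_\nu=1$ for $0\le\nu\le m$. The Legendre estimator is the case $\alpha=\beta=0$. Here $\mu_n=\mu=\int fw^2\rho\,dx$.

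**Theorem 5.1.** *Consider the Jacobi estimator. Assume (1.4), and let $m\to\infty$.*

*(a) The approximation (3.2) holds if and only if $w$ is not balanced or $m=o(n^2)$. Both parts of Corollary 3.1 hold.*

*(b) Let $f$ be concentrated on $(-1,1)$ and let $w=(1-x^2)^{1/4}$. Then both conclusions of Theorem 4.1 hold, with*

$$I_n=\|g_n-Eg_n\|^2-\frac{m+1}{\pi n},\qquad q=\int f^2(1-x^2)^{1/2}dx.$$

In particular the limit laws do not depend on $\alpha$ and $\beta$.

**Proof.** Replace each observation in $(-1,1)$ by its arccosine. The other observations have weight zero and may be placed anywhere outside $(0,\pi)$. Replace $\phi_\nu$, $f$ and $w$ on $J$ by

$$\phi_\nu(\cos\theta)(\sin\theta)^{1/2},\qquad f(\cos\theta)\sin\theta,\qquad w(\cos\theta)(\sin\theta)^{-1/2},$$

and replace $J$ and $\rho$ by $(0,\pi)$ and $1/\pi$.

The new basis is orthonormal. The quantities $\hat d_\nu$, $T_n$, $M_n$ and both integrals in (1.4) are unchanged. The weight $(1-x^2)^{1/4}$ becomes 1. By Lemma A.1 the new kernel, which is an orthogonal projection, satisfies (K1)–(K6). The proofs of Theorem 3.1, Corollary 3.1 and Theorem 4.1 therefore apply. □

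We can now take $w=1$, which Viollaz's conditions at the end points exclude.

**Corollary 5.1.** *Consider the Jacobi estimator with $w=1$ on $(-1,1)$.*

*(a) Let $f$ be bounded on $(-1,1)$, with limits at the end points such that $b=\{f(1^-)+f(-1^+)\}/(2\pi^2)>0$. Then for every $m\to\infty$,*

$$\frac{T_n-\mu}{\{\sigma^2/N+b(\log n)/n\}^{1/2}}\to\mathcal N(0,1).$$

*Hence (1.5) holds if and only if $m=o(n/\log n)$.*

*(b) Let $f$ be proportional to $(1-x^2)^{-\gamma}$ on $(-1,1)$, where $0<\gamma<\frac14$, and put $r=2-2\gamma$. If $m/n^{2-2/r}\to\infty$, then $n^{1-1/r}(T_n-\mu)$ converges to a nondegenerate stable law of index $r$.*

Since $2-2/r<1$, part (b) includes consistent estimators.

**Proof.** Condition (1.4) holds in both cases, and $w$ is not balanced, so (3.2) applies. Let $Y=(\rho w^2)(X)$.

In case (a), $y^2\Pr(Y>y)\to b$. Truncate at $y_n=(n\log\log n)^{1/2}$. Then

$$n\Pr(Y>y_n)\to0,\qquad nEY1\{Y>y_n\}=o(n^{1/2}),\qquad\operatorname{Var}(Y1\{Y\le y_n\})\sim b\log n.$$

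Since $y_n=o((n\log n)^{1/2})$, Lindeberg's theorem gives $(n/\log n)^{1/2}(M_n-\mu)\to\mathcal N(0,b)$.

In case (b), $y^r\Pr(Y>y)$ has a finite positive limit. By the classical limit theorem for sums with such tails, $n^{1-1/r}(M_n-\mu)$ has a stable limit of index $r$. The normal term in (3.2) is negligible on this scale. □

## 6. The asymptotic distribution of $T_n^*$

Let $v_m=\sum a_\nu(a_\nu-1)d_\nu\phi_\nu$. Expanding the square in (1.2) gives $T_n^*=T_n+D_n+L_n$, where

$$D_n=\frac nN\|Eg_n-g\|^2,\qquad L_n=\frac2N\sum_j\{(wv_m)(X_j)-E(wv_m)(X)\}.\tag{6.1}$$

For the Dirichlet and Jacobi estimators $L_n=0$, so every result above holds for $T_n^*-D_n$. Moreover $ND_n/n\to0$. Hence Theorems 4.1 and 5.1(b) hold with $T_n^*$ itself in place of $T_n$, and this proves (1.6).

The Fejér estimator was left open in Section 6 of Viollaz (1980). It can be treated here because $L_n$ is a linear statistic. The last term of the variance below is analogous to the term contributed by the bias in Hall's (1984) theorem for kernel estimates.

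**Theorem 6.1.** *Consider a trigonometric estimator satisfying (1.4) and (3.1), with $m\to\infty$. Suppose that $w$ is not balanced or that $m=o(n^2)$.*

*(a) We have $\Delta(T_n^*-D_n,\ M_n+L_n+\sigma N^{-1/2}Z)\to0$.*

*(b) For the Fejér estimator, suppose also that $fw^2$ is bounded, $\tau<\infty$ and $\sum\nu^2d_\nu^2<\infty$. Put $v=\sum|\nu|d_\nu\phi_\nu$, and suppose that $\eta^2=\operatorname{Var}\{(wv)(X)\}>0$. Then*

$$\frac{T_n^*-D_n-\mu_n}{(\sigma^2/N+\tau^2/n+16\eta^2n/N^4)^{1/2}}\to\mathcal N(0,1).$$

**Proof.** (a) For $m=o(n^2)$ this is (3.8). For $m\ge cn^2$, inequality (3.3) gives $L_n=O_p(n/N)=O_p(1/n)$, and Step 4 of the proof of Theorem 3.1 applies.

(b) We have $(m+1)v_m\to-v$ in $L_2(J)$. Since $fw^2$ is bounded, $(m+1)wv_m\to-wv$ in $L_2(P)$. Hence $N^2n^{-1/2}L_n\to\mathcal N(0,16\eta^2)$. Also $n^{1/2}(M_n-\mu_n)\to\mathcal N(0,\tau^2)$, and $M_n=\mu_n$ if $\tau=0$.

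Along a subsequence with $m\ge n^{1/2}$, the term $L_n$ is $o_p(N^{-1/2})$. Along a subsequence with $m<n^{1/2}$, the term $M_n-\mu_n$ is $o_p(N^{-1/2})$. In each case the corresponding term in the denominator is negligible, and the conclusion follows from (a). □

**Remark.** The balanced Fejér case with large $m$ is also covered. Theorem 4.2(a) holds for $T_n^*$, because $N(D_n+L_n)/n\to0$ in probability by (3.3) and $\|v_m\|\to0$. Theorem 4.2(b) holds for $T_n^*$ with $B_n+N(D_n+L_n)/n$ in place of $B_n$, because its proof allows any linear statistic.

## 7. Applications

Viollaz's test of $f=f_0$ rejects when $T_n>\mu_n+z\sigma N^{-1/2}$, with all quantities computed under $f_0$. Its nominal level is $1-\Phi(z)$, where $\Phi$ is the standard normal distribution function and $z>0$. Assume that $f_0$ satisfies (1.4).

Suppose that $0<\tau<\infty$ and $N/n\to c<\infty$. By Corollary 3.1 and Theorem 5.1, the true level tends to

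$$1-\Phi\big(z\sigma(\sigma^2+c\tau^2)^{-1/2}\big).$$

The critical value $\mu_n+z(\sigma^2/N+\tau^2/n)^{1/2}$ gives the nominal level in the limit for every $m\to\infty$.

Neyman's smooth statistic for testing uniformity on $(-1,1)$ is

$$\Psi_m^2=\frac2n\sum_{\nu=1}^m\Big\{\sum_jp_\nu(X_j)\Big\}^2,$$

with $p_\nu$ the orthonormal Legendre polynomials. Under the hypothesis it equals $2NT_n$ with $w=1$, and $\mu=\sigma^2=\frac12$. By Corollary 5.1(a), for every $m\to\infty$,

$$\frac{\Psi_m^2-m}{\{2m+2m^2(\log n)/(\pi^2n)\}^{1/2}}\to\mathcal N(0,1).$$

So for $m\to\infty$ the usual $\chi^2_m$ approximation is valid exactly when $m=o(n/\log n)$.

Finally, take a balanced Dirichlet or Jacobi estimator with $m/n^2\to\infty$. Then $N^{1/2}(T_n-\mu_n)=nN^{-1/2}I_n\to0$, and the level of the normal test tends to zero. The nominal level is recovered from the Cauchy quantiles. For example, under uniformity on the circle, Theorem 4.1(b) reads

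$$\sum_{\nu=1}^m\Big|\frac1n\sum_{j=1}^ne^{i\nu X_j}\Big|^2-\frac mn\to\frac\xi\pi-\frac12.$$

## Appendix. On the Christoffel–Darboux kernel of the Jacobi system

For $0<\theta<\pi$ put

$$\psi_\nu(\theta)=\psi_\nu^{\alpha,\beta}(\theta)=p_\nu(\cos\theta)\{\omega(\cos\theta)\sin\theta\}^{1/2},\qquad s=\alpha+\beta+1\ge0.$$

We use the following classical facts from Szegő (1975). By Theorems 7.32.2 and 8.21.13 and formula (4.3.3), uniformly in $\theta$,

$$\psi_\nu(\theta)=(2/\pi)^{1/2}\cos\Omega_\nu(\theta)+O\big(\min\{1,1/(\nu\sin\theta)\}\big),\tag{A.1}$$

where $\Omega_\nu(\theta)=(\nu+s/2)\theta-(2\alpha+1)\pi/4$. In orthonormal form, formulas (4.2.1), (4.21.7) and (4.5.7) read

$$\{(1-x^2)\omega p_N'\}'=-N(N+s)\omega p_N,\qquad p_N'=\{N(N+s)\}^{1/2}p_{N-1}^{\alpha+1,\beta+1},\tag{A.2}$$

$$(1-x^2)p_N'+(Nx-b_N)p_N=(2N+s)\gamma_Np_{N-1}.\tag{A.3}$$

Here $b_N$ is a constant, and $\gamma_N$ is the leading coefficient of $p_{N-1}$ divided by that of $p_N$. By (4.24.2), there is a smooth function $Q$ on $(0,\pi)$, independent of $\nu$, such that

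$$-\psi_\nu''+Q\psi_\nu=(\nu+s/2)^2\psi_\nu.\tag{A.4}$$

**Lemma A.1.** *The kernel $K(\theta,\eta)=\sum_{\nu=0}^m\psi_\nu(\theta)\psi_\nu(\eta)$ satisfies (K1)–(K6) on $J=(0,\pi)$, with $\rho=1/\pi$ and $N=m+1$.*

**Proof.** Property (K1) follows from (A.1).

Write $p=p_N$ and $r=(1-x^2)p'$. Inserting (A.3) in the Christoffel–Darboux formula gives a decomposition of the kind used by Pollard (1948):

$$(2N+s)\sum_{\nu<N}p_\nu(x)p_\nu(y)=\frac{p(x)r(y)-r(x)p(y)}{x-y}-Np(x)p(y).\tag{A.5}$$

Let $A=\psi_N^{\alpha,\beta}$ and $B=(1+s/N)^{1/2}\psi_{N-1}^{\alpha+1,\beta+1}$. By (A.1), both are uniformly bounded, and

$$A=(2/\pi)^{1/2}\cos\Omega_N+O\Big(\frac1{N\sin\theta}\Big),\qquad B=(2/\pi)^{1/2}\sin\Omega_N+O\Big(\frac1{N\sin\theta}\Big).\tag{A.6}$$

By (A.2), formula (A.5) becomes

$$\Big(2+\frac sN\Big)K(\theta,\eta)=\frac{A(\theta)B(\eta)\sin\eta-B(\theta)A(\eta)\sin\theta}{\cos\theta-\cos\eta}-A(\theta)A(\eta).\tag{A.7}$$

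The bound in (K5) follows, since

$$\frac{\sin\theta+\sin\eta}{|\cos\theta-\cos\eta|}=\cot\frac{|\theta-\eta|}2.$$

Now fix $\theta$ and let $\eta=\theta+t$, where $0\ne t=t_m\to0$. By (A.6), the numerator in (A.7) is $(2/\pi)\sin\theta\,\sin(mt)+o(1)$. The denominator is $t\sin\theta\,(1+o(1))$. This proves the rest of (K5). Taking $t=u/m$ gives (K4).

Let $y\to x$ in (A.5). The right side tends to $p'r-pr'-Np^2$, which by (A.2) equals

$$(1-x^2)p'^2+N(N+s-1)p^2+\{\beta-\alpha-(\alpha+\beta)x\}pp'.$$

Multiply by $\omega(\cos\theta)(\sin\theta)/N$ and use (A.6). We get

$$\Big(2+\frac sN\Big)K(\theta,\theta)=N(A^2+B^2)+O\Big(\frac1{\sin\theta}\Big)=\frac{2N}\pi+O\Big(\frac1{\sin\theta}\Big).$$

Together with (K1), this proves (K2). Since $\int K^2(\theta,\eta)\,d\eta=K(\theta,\theta)$, property (K3) follows from (K2) and (K5).

Finally, let $v$ be smooth with compact support in $(0,\pi)$. By (A.4), integration by parts and the completeness of $(\psi_\nu)$,

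$$\|Kv-v\|\le m^{-2}\|-v''+Qv\|.$$

Taking $v=e_ku$, with $u$ smooth and compactly supported, gives (K6). □
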